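\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Req}{\mathcal{R}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\mmp}{\mathsf{MaxMin}(\Pi)}
\newcommand{\rcov}{\mathsf{Robust}(\Pi)}
\newcommand{\online}{\alpha_{\mathsf{on}}}
\newcommand{\offline}{\alpha_{\mathsf{off}}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\nrm}[1]{\|#1\|_\Omega}

\title{Robust and MaxMin Covering under $p$-Systems and Knapsacks,\\
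With and Without Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary picks a set of items that is independent in a given matroid and fits into given knapsacks, and we have to cover it. Which choice hurts most? What should we buy in advance if prices are going to rise? These are the \emph{max-min} and \emph{two-stage robust} versions of a covering problem. When the adversary is limited by a $p$-system and $q$ knapsacks, Gupta, Nagarajan and Ravi approximate both within $O((p+1)(q+1)\,\offline\,\online)$, where $\offline$ and $\online$ are the offline and deterministic online ratios of the covering problem.

We improve this to $O((p+q)\,\online)$, and show that the dependence on each of $p$ and $q$ is essentially optimal. We also give a second general guarantee that involves no competitive ratio. If a linear relaxation with $m$ variables can be rounded for \emph{one-item} scenarios, losing $\gamma_1$ in the first stage and $\gamma_2$ in the second, then both problems have an $O(\gamma_1+(p+q)\gamma_2\log m)$-approximation. This gives $O(\log n+(p+q)\log m)$ for set cover with $n$ items and $m$ sets, and $O((p+q+\log\log N)\log N)$ for multicut on $N$ vertices. All the algorithms are deterministic, and run in polynomial time even when $p$ and $q$ are part of the input.
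\end{abstract}

\section{Introduction}

Constrained maximization is well understood for submodular objectives. Suppose that a family $\Omega\subseteq 2^{[n]}$ is described by a $p$-system and $q$ knapsack constraints. If $f$ is monotone and submodular, then
\begin{equation}
\max_{S\in\Omega} f(S) \tag{\textsf{Max-}$f$}
\end{equation}
can be approximated within $O(p+q)$~\cite{BV14}, so the two kinds of constraint contribute additively.

Less is known about \emph{max-min} problems, in which $f(S)$ is the least cost of covering the demands in $S$. Such an $f$ can be very far from submodular, and is usually hard even to evaluate. Building on work of Feige et al.~\cite{FJMM07}, Gupta, Nagarajan and Ravi~\cite{GNR16} showed that a greedy algorithm can be steered by an online algorithm for the covering problem. Their guarantee is
\begin{equation}\label{eq:old}
O\big((p+1)(q+1)\cdot\offline\cdot\online\big),
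\end{equation}
where $\offline$ is an offline approximation ratio and $\online$ is a deterministic competitive ratio. Four losses are multiplied here. The last one alone is close to $\log m\log n$ for set cover~\cite{AAABN09}, although $O(\log m+\log n)$ is achievable under a cardinality constraint~\cite{GNR14}. So we ask: \emph{Which of these losses are necessary, and can one get below the competitive ratio under general constraints?}

\paragraph{Robust Optimization.}
The same question arises in two-stage robust covering. Here we buy a partial solution, an adversary reveals a scenario $S\in\Omega$, and we complete the solution for $S$ at prices inflated by a factor $\lambda\ge1$. The aim is to minimize the total cost in the worst case. The main theorem of~\cite{GNR16} (Theorem~5.1 in the arXiv version) establishes the ratio~\eqref{eq:old} for this problem. To our knowledge it is the best general guarantee so far.

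\paragraph{Our Results and Techniques.}
Our first result replaces~\eqref{eq:old}, for both problems, by
\[ O\big((p+q)\cdot\online\big) \]
and drops the assumption of an offline algorithm (Theorems~\ref{thm:mm-online} and~\ref{thm:main}(a)). We keep the online greedy framework of~\cite{GNR16} and make two changes. The knapsacks are handled by a density threshold, as in~\cite{BV14}, instead of a reduction to partition matroids. And for each demand we remember the cheapest way in which the online algorithm ever offered to serve it. These offers form the second stage.

Our second and main result does not use an online algorithm. Suppose the covering problem has a linear relaxation with $m$ variables, and that a fractional first stage can be rounded at a loss of $\gamma_1$ so that the residual cost of each \emph{single} demand grows by a factor of at most $\gamma_2$. This hypothesis does not involve $\Omega$. We show (Theorems~\ref{thm:mm-lp} and~\ref{thm:main}(b)) that it implies the ratio
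\[ O\big(\gamma_1+(p+q)\cdot\gamma_2\log m\big). \]
The first-stage rounding loss, which accounts for the hardness of the covering problem in our applications, enters only additively.

The reason is a structural fact (Theorem~\ref{thm:struct}). If every scenario can be covered fractionally at cost $T$, then after one common purchase of cost $O(T)$ we can serve the demands of any scenario \emph{separately}, at total cost $O((p+q)\log m)\cdot T$. Under a cardinality constraint one can give all demands the same budget~\cite{GNR14}. In a $p$-system the right budgets depend on the instance, and we learn them by a gradient method. Each step rounds a dual solution, and either finds an expensive scenario or supplies the next gradient.

Section~\ref{sec:maxmin} treats max-min problems and Section~\ref{sec:robust} treats robust problems. Section~\ref{sec:apps} verifies the rounding hypothesis for set cover and multicut. For instance, robust set cover under an arbitrary matroid has an $O(\log m+\log n)$-approximation, as it does under a cardinality constraint. Section~\ref{sec:lower} shows that algorithms with only oracle access cannot avoid the product $p\cdot\online$, and that $q$ cannot be replaced by $q^{1-\epsilon}$ unless $\mathrm{NP}=\mathrm{RP}$.

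\subsection{Related Work}

Dhamdhere et al.~\cite{DGRS05} introduced two-stage robust covering with explicitly listed scenarios. Feige et al.~\cite{FJMM07} let the scenarios be all sets of $k$ demands. For set cover they obtained $O(\log m\log n)$ by using a max-min algorithm as a separation oracle, as we do in Section~\ref{sec:robust-lp}. They also proved a hardness of $\Omega(\log m/\log\log m)$. Khandekar et al.~\cite{KKMS08} gave constant factors for Steiner tree and facility location in that model. Gupta, Nagarajan and Ravi~\cite{GNR14} gave $O(\log m+\log n)$ for set cover, $O(\log^2N/\log\log N)$ for multicut, and constants for Steiner forest and minimum cut, again for cardinality constraints. The idea of randomly rounding a dual solution into an expensive scenario is theirs.

The closest relatives of Theorem~\ref{thm:struct} concern affine policies for \emph{continuous} robust covering programs. With $m$ variables, El Housni and Goyal~\cite{EG21} proved a ratio of $O(\log m/\log\log m)$ under one budget constraint, using a static part plus a linear part. For disjoint budgets they obtained $O(\log^2m/\log\log m)$ through an online algorithm. El Housni, Foussoul and Goyal~\cite{EFG21} obtained $O(\frac{\log m}{\log\log m}\cdot\frac{\log L}{\log\log L})$ under $L$ packing constraints. These papers allow more general costs than we do. On the other hand their decisions and scenarios are fractional, and a matroid may need exponentially many packing constraints.

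We use several other known tools. Greedy selection from a random sample of a $p$-system is analyzed in work on posted prices and the correlation gap~\cite{CHMS10,Yan11}. Our derandomization uses pessimistic estimators~\cite{Rag88}, and the gradient method is Zinkevich's~\cite{Zin03}. Scenario-by-scenario rounding hypotheses appear in stochastic and distributionally robust optimization~\cite{SS06,LS19}. The multicut rounding adapts the region growing of Guruganesh, Sanit\`a and Swamy~\cite{GSS15} for $k$-route cuts, which builds on~\cite{Sey95,ENRS00}.

\section{Preliminaries}\label{sec:prelim}

For a vector $v$ and a set $S$ of coordinates, $v(S)$ denotes $\sum_{i\in S}v_i$.

\subsection{Covering problems and their max-min and robust versions}

We follow the model of~\cite{GNR16}. A covering problem $\Pi$ consists of a set $E$ of $m$ \emph{elements} with non-negative integer costs $c$, and $n$ \emph{requirements}. The sets that satisfy requirement $i$ form a nonempty upward-closed family $\Req_i\subseteq2^E$. For $S\subseteq[n]$, let $f(S)$ be the least cost of a set satisfying all of $S$.

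Let $\Omega\subseteq2^{[n]}$ be a downward-closed family of \emph{scenarios}. After deleting requirements that occur in no scenario, every singleton is in $\Omega$. The problem $\mmp$ asks for $S\in\Omega$ maximizing $f(S)$. The problem $\rcov$ has a further input $\lambda\ge1$. It asks for a first stage $F\subseteq E$ and a rule that, given $S\in\Omega$, outputs $F_S$ such that $F\cup F_S$ satisfies $S$. The cost to be minimized is
\[ c(F)+\lambda\cdot\max_{S\in\Omega}c(F_S). \]
We write $\opt$ for the optimum of the problem under discussion. For $\rcov$ we fix an optimal first stage $\Phi^*$ and write $\opt=c(\Phi^*)+\lambda T^*$.

For $r\in\R_+^n$ let $\nrm{r}=\max_{S\in\Omega}r(S)$. All our solutions have the following form.

\begin{definition}
A \emph{separable solution} is a set $F\subseteq E$ together with \emph{patches} $P_1,\dots,P_n\subseteq E$ such that $F\cup P_i\in\Req_i$ for all $i$. The \emph{price} of $i$ is $r_i=c(P_i)$.
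\end{definition}

Buying the patches of the requirements that appear gives a solution to $\rcov$ of cost at most $c(F)+\lambda\nrm r$. It also shows that
\begin{equation}\label{eq:upper}
\max_{S\in\Omega}f(S)\le c(F)+\nrm r .
\end{equation}

\subsection{Properties of the Covering Problem}

Each of our algorithms needs just one of the following two properties.

\begin{property}[Online Algorithm]\label{prop:online}
$\Pi$ has a deterministic polynomial-time $\online$-competitive online algorithm $\A$. That is, for a sequence $\sigma$ of distinct requirements, $\A(\sigma)$ satisfies all of $\sigma$, costs at most $\online f(\sigma)$, and only grows when $\sigma$ is extended. On the empty sequence it is empty.
\end{property}

A \emph{relaxation} of $\Pi$ assigns to each $i$ an upward-closed polyhedron $K_i\subseteq\R_+^E$ that contains the indicator vector of every set in $\Req_i$. We require that $K_i$ be defined by inequalities of polynomial encoding length and have a polynomial-time separation algorithm. For $y\in\R^E_+$, the fractional cost of completing $y$ for $S$ is
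\[ \phi(S\mid y)=\min\{c\cdot z:\ z\ge0,\ y+z\in K_i\text{ for all }i\in S\}. \]
This is convex and non-increasing in $y$, and $\phi(S\mid0)\le f(S)$. We write $\phi(i\mid y)$ for a single requirement, and $\phi(\cdot\mid y)$ for the vector of these $n$ values.

\begin{property}[Rounding for Single Requirements]\label{prop:round}
$\Pi$ has a relaxation and a deterministic polynomial-time algorithm that turns any $y\in\R_+^E$ into a separable solution with
\[ c(F)\le\gamma_1\;c\cdot y\qquad\text{and}\qquad c(P_i)\le\gamma_2\,\phi(i\mid y)\quad\text{for all }i. \]
\end{property}

Either property lets us recognize and solve instances with $f([n])=0$: run $\A$ on all requirements, or round $y=0$. So we assume $1\le\opt\le c(E)$ in both problems.

We will need the dual description of $\phi$. Let $D_S$ be the polytope of pairs $(a,b)$ with $0\le a\le c$ and $b\ge0$ such that $a\cdot y'\ge b$ for all $y'\in K_S:=\bigcap_{i\in S}K_i$. Since $K_S$ is upward closed, the minimax theorem gives
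\begin{equation}\label{eq:dual}
\phi(S\mid y)=\min_{y'\in K_S}\ \max_{0\le a\le c}a\cdot(y'-y)=\max_{(a,b)\in D_S}(b-a\cdot y).
\end{equation}
For polyhedra defined by inequalities of polynomial encoding length, polynomial-time separation implies that one can decide emptiness, find a point, and optimize (at a vertex, for a polytope) in polynomial time~\cite[Chapter~6]{GLS88}. This applies to $D_S$, because separating over $D_S$ amounts to optimizing over $K_S$.

\subsection{$p$-Systems and Knapsacks}

\begin{definition}
A downward-closed family $\M\subseteq2^{[n]}$ of \emph{independent} sets is a \emph{$p$-system} if, for every $X\subseteq[n]$, the sizes of any two maximal independent subsets of $X$ are within a factor $p$ of each other.
\end{definition}

Throughout, $\M$ is a $p$-system with a membership oracle, $\mu^1,\dots,\mu^q\in\R_+^n$ are weight vectors, and
\[ \Omega=\{S\in\M:\ \mu^j(S)\le1\text{ for all }j\in[q]\},\qquad \kappa:=p+q, \]
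where $p\ge1$ and $q\ge0$. Put $\mu=\sum_j\mu^j$. Every $S\in\Omega$ has $\mu(S)\le q$, and every $S\in\M$ with $\mu(S)\le1$ is in $\Omega$.

For $I\in\M$ let $\spn(I)=I\cup\{i:I\cup\{i\}\notin\M\}$. The span grows with $I$, and $\spn(\emptyset)=\emptyset$. As $I$ is a maximal independent subset of its span, $|S\cap\spn(I)|\le p|I|$ for all $S\in\M$. Both of our methods use the following form of the standard greedy analysis.

\begin{lemma}[Greedy Lemma]\label{lem:greedy}
Let $\{i_1,\dots,i_k\}\in\M$ and $I_t=\{i_1,\dots,i_t\}$. Let $g_1\ge\dots\ge g_k\ge0$ have sum at most $\Delta$. Suppose that $u\in\R_+^n$ and that for each $i$, either (i) $u_i\le\Delta\mu_i$, or (ii) there is a $t$ with $i\in\spn(I_t)$ and $u_i\le g_t$. Then $\nrm u\le\kappa\Delta$.
\end{lemma}
\begin{proof}
Fix $S\in\Omega$. Its members of type (i) contribute at most $\Delta\mu(S)\le q\Delta$ to $u(S)$. For $\tau\ge0$ let $k(\tau)=|\{t:g_t>\tau\}|$. A member of type (ii) with $u_i>\tau$ lies in $\spn(I_{k(\tau)})$, so there are at most $p\,k(\tau)$ such members. Integrating over $\tau$, type (ii) contributes at most $p\sum_tg_t\le p\Delta$.
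\end{proof}

\section{Max-Min Algorithms}\label{sec:maxmin}

We begin with the algorithm based on Property~\ref{prop:online}. We then show how to round a dual solution into a scenario, and use this to obtain the algorithm based on Property~\ref{prop:round}.

\subsection{Using an Online Algorithm}

We maintain a sequence $\sigma$ and a separable solution with first stage $\A(\sigma)$, patches $P_i$ and prices $r_i=c(P_i)$. In the \emph{initial state}, $\sigma$ is empty and $P_i=\A(\langle i\rangle)$. The state is changed in rounds.

\begin{algorithm}[ht]
\caption{One round with threshold $\Delta>0$}\label{alg:round}
\begin{algorithmic}[1]
\STATE \textbf{let} $I\gets\emptyset$ and $g\gets0$.
\WHILE{$g<\Delta$ and some $i\notin\spn(I)$ has $r_i>\Delta\mu_i$}
\STATE \textbf{let} $i$ be such a requirement with the largest $r_i$.
\STATE $I\gets I\cup\{i\}$, \ $g\gets g+r_i$, \ $\sigma\gets\sigma\circ i$, \ $P_i\gets\emptyset$.
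\STATE \textbf{for} each $j$ not in $\sigma$, replace $P_j$ by $\A(\sigma\circ j)\setminus\A(\sigma)$ if that set is cheaper.
\ENDWHILE
\STATE The round is \emph{full} if $g\ge\Delta$, and \emph{short} otherwise.
\end{algorithmic}
\end{algorithm}

Old patches remain valid because $\A(\sigma)$ only grows. Prices never increase. A requirement in $\sigma$ has price zero, so it is never chosen again.

\begin{lemma}\label{lem:round}
In any round the following hold.
\begin{enumerate}
\item[(a)] Each iteration raises $c(\A(\sigma))$ by at least as much as it raises $g$.
\item[(b)] If the round is short then $I\in\Omega$. If it is full, then $I$ without its last member is in $\Omega$.
\item[(c)] At the end of a short round, $\nrm r\le\kappa\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The initial state and the updates ensure $r_j\le c(\A(\sigma\circ j))-c(\A(\sigma))$ for all $j$ not in $\sigma$, which gives~(a). We always have $I\in\M$ and $\mu(I)\le g/\Delta$. So $I\in\Omega$ as long as $g<\Delta$, which gives~(b).

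For (c), let $g_t$ be the increase of $g$ in iteration $t$. Prices only fall and the set of candidates only shrinks, so $g_1\ge g_2\ge\cdots$. Consider $i$ whose final price exceeds $\Delta\mu_i$. Since the round is short, $i\in\spn(I)$ at the end. Let $t$ be the iteration in which $i$ entered the span. Then $i$ was a candidate in that iteration, so its final price is at most $g_t$. Lemma~\ref{lem:greedy} now applies.
\end{proof}

\begin{theorem}\label{thm:mm-online}
Under Property~\ref{prop:online}, $\mmp$ has a $(4(p+q)+2)\,\online$-approximation algorithm.
\end{theorem}
\begin{proof}
For each power of two $\Delta\in[\frac1{2\kappa+1},c(E)]$, run one round from the initial state. If it is short, record $I$. If it is full with last member $i$, record $I\setminus\{i\}$ and $\{i\}$. By Lemma~\ref{lem:round}(b) these are scenarios. Run $\A$ afresh on each, in the order in which its members were chosen, and output the one on which $\A$ pays most.

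Consider the $\Delta$ with $\opt/(2\kappa+1)\le\Delta<2\,\opt/(2\kappa+1)$. We claim that $\A$ pays at least $\Delta/2$ on a scenario recorded for it. If the round is short, then \eqref{eq:upper} and Lemma~\ref{lem:round}(c) give $c(\A(\sigma))\ge\opt-\kappa\Delta>\Delta/2$. If it is full, then either $I\setminus\{i\}$ or $i$ contributed at least $\Delta/2$ to $g$. In the first case the claim follows from Lemma~\ref{lem:round}(a). In the second it follows because the price of $i$ never exceeds $c(\A(\langle i\rangle))$. Hence the output $S$ has $f(S)\ge\Delta/(2\online)\ge\opt/((4\kappa+2)\online)$.
\end{proof}

\subsection{Rounding a dual solution to a scenario}

In this subsection and the next we fix a relaxation, a vector $y\in\R^E_+$ and a threshold $T>0$. Let $\ell=\lceil\log_2(2m)\rceil$. Call a scenario $S$ \emph{expensive} if $\phi(S\mid y)>T$.

The next lemma takes a fractional packing of dual solutions, one for each requirement. Unless it finds an expensive scenario, it accounts for all but $O(\kappa\ell T)$ of the value of the packing by a vector that is small on every scenario. The weights $x$ are not required to satisfy any constraint coming from $\Omega$. This matters because we cannot separate over the convex hull of $\Omega$, and approximate separation would lose a second factor of $\kappa$.

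\begin{lemma}[Dual Rounding Lemma]\label{lem:dual}
Let $x\in[0,1]^n$ and $(a_i,b_i)\in D_{\{i\}}$ for $i\in[n]$. Suppose that $\sum_ix_ia_i\le\kappa\ell\,c$ and that $v_i:=b_i-a_i\cdot y$ lies in $[0,T]$ for all $i$. In deterministic polynomial time we can find either an expensive scenario, or a vector $u\in[0,T]^n$ with
\[ \nrm u\le5\kappa\ell T\qquad\text{and}\qquad x\cdot(v-u)\le12\kappa\ell T. \]
\end{lemma}
\begin{proof}
Let $\Delta=5\ell T$ and $\pi_i=x_i/\kappa\in[0,1]$. We build a set $O$ of \emph{offered} requirements and a set $I\subseteq O$ of \emph{accepted} ones. The intention is to accept an offered $i$ with probability $\pi_i$. Algorithm~\ref{alg:dual} replaces the coin by the potential
\[
\Psi(I,O)=\frac1m\sum_{e:\,c_e>0}\frac{\prod_{i\in I}(1+a_{ie}/c_e)}{\prod_{i\in O}(1+\pi_ia_{ie}/c_e)}
\;+\;\frac{\prod_{i\in I}(1-\frac{v_i}{2T})}{\prod_{i\in O}(1-\frac{\pi_iv_i}{2T})}.
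\]

\begin{algorithm}[ht]
\caption{Dual rounding}\label{alg:dual}
\begin{algorithmic}[1]
\STATE \textbf{let} $I\gets\emptyset$ and $O\gets\emptyset$.
\FOR{each requirement $i$, in non-increasing order of $v_i$}
\IF{$i\notin\spn(I)$ and $v_i>\Delta\mu_i$}
\STATE $O\gets O\cup\{i\}$.
\STATE \textbf{if} $\Psi(I\cup\{i\},O)\le\Psi(I,O)$ \textbf{then} $I\gets I\cup\{i\}$.
\STATE \textbf{if} $v(I)\ge\Delta$ \textbf{then} stop and \textbf{output} the scenario $S=I\setminus\{i\}$.
\ENDIF
\ENDFOR
\STATE \textbf{output} $u$, where $u_i=0$ for $i\in O$ and $u_i=v_i$ otherwise.
\end{algorithmic}
\end{algorithm}

For $i\notin O$ we have, term by term,
\[ \pi_i\,\Psi(I\cup\{i\},O\cup\{i\})+(1-\pi_i)\,\Psi(I,O\cup\{i\})=\Psi(I,O). \]
So the smaller of the two options never increases $\Psi$, and $\Psi\le2$ after every decision. All terms of $\Psi$ are positive, so each is at most $2$.

Consider the term of an element $e$ with $c_e>0$. Using $2^t\le1+t\le\exp(t)$ on $[0,1]$,
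\[ 2^{\sum_{i\in I}a_{ie}/c_e}\le2m\cdot\exp\Big(\sum_i\pi_ia_{ie}/c_e\Big)\le2^\ell\exp(\ell)\le2^{3\ell}. \]
If $c_e=0$ then every $a_{ie}$ is zero. Hence
\begin{equation}\label{eq:load}
\sum_{i\in I}a_i\le3\ell\,c.
\end{equation}
For the last term, $2^{-t}\le1-t/2\le2^{-t/2}$ on $[0,1]$ gives $2^{-v(I)/T}\le2\cdot2^{-\sum_{i\in O}\pi_iv_i/(2T)}$, that is,
\begin{equation}\label{eq:value}
\sum_{i\in O}\pi_iv_i\le2\,(T+v(I)).
\end{equation}

Suppose the algorithm outputs $S$. It stops the first time that $v(I)\ge\Delta$, so $4\ell T\le\Delta-T\le v(S)<\Delta$. Since $S\in\M$ and $\mu(S)\le v(S)/\Delta<1$, we have $S\in\Omega$. Let $z$ attain $\phi(S\mid y)$. Each $i\in S$ has $a_i\cdot(y+z)\ge b_i$, which means $v_i\le a_i\cdot z$. Summing and using~\eqref{eq:load} gives $4\ell T\le v(S)\le3\ell\,c\cdot z$. Thus $S$ is expensive.

Suppose instead that it outputs $u$, so that $v(I)<\Delta$. By~\eqref{eq:value},
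\[ x\cdot(v-u)=\kappa\sum_{i\in O}\pi_iv_i\le2\kappa(T+\Delta)\le12\kappa\ell T. \]
A requirement $i\notin O$ either has $v_i\le\Delta\mu_i$, or lies in the span of the requirements accepted before it, all of which have value at least $v_i$. Lemma~\ref{lem:greedy}, with the values of the accepted requirements as the $g_t$, gives $\nrm u\le\kappa\Delta=5\kappa\ell T$.
\end{proof}

\subsection{Using a Linear Relaxation}

We now prove the structural result described in the introduction. It holds for every relaxation.

\begin{theorem}\label{thm:struct}
Given $y\in\R_+^E$ and $T>0$, we can find in deterministic polynomial time either
\begin{enumerate}
\item[(A)] a scenario $S\in\Omega$ with $\phi(S\mid y)>T$, or
\item[(B)] a vector $z\in\R_+^E$ with $c\cdot z\le20\,T$ and $\nrm{\phi(\cdot\mid y+z)}\le20\,\kappa\ell T$.
\end{enumerate}
\end{theorem}
\begin{proof}
If a singleton is expensive we return it. So assume $\phi(i\mid y)\le T$ for all $i$. For $x\in[0,1]^n$ consider the pair of linear programs
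\begin{equation}\label{eq:lp}
\min_{z\ge0}\Big\{\kappa\ell\,c\cdot z+\sum_ix_i\,\phi(i\mid y+z)\Big\}
=\max\Big\{\sum_ix_i(b_i-a_i\cdot y):\ (a_i,b_i)\in D_{\{i\}},\ \sum_ix_ia_i\le\kappa\ell\,c\Big\}.
\end{equation}
To see the equality, substitute~\eqref{eq:dual} on the left and exchange minimum and maximum. The inner minimum of $(\kappa\ell\,c-\sum_ix_ia_i)\cdot z$ over $z\ge0$ is zero if the packing constraint holds, and $-\infty$ otherwise. Both programs have polynomially many variables and polynomial-time separation, so we can solve them.

In an optimal solution of the right side, $v_i=b_i-a_i\cdot y\le\phi(i\mid y)\le T$. We may assume $v_i\ge0$, since otherwise $(a_i,b_i)$ can be replaced by $(0,0)$. So Lemma~\ref{lem:dual} applies to it, and Algorithm~\ref{alg:struct} is well defined.

\begin{algorithm}[ht]
\caption{Finding an expensive scenario or a common purchase}\label{alg:struct}
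\begin{algorithmic}[1]
\STATE \textbf{let} $x^1\gets0$.
\FOR{$t=1,\dots,n^2$}
\STATE Solve both sides of~\eqref{eq:lp} for $x^t$. \textbf{let} $z^t$ be the minimizer and $w^t\gets\phi(\cdot\mid y+z^t)$.
\STATE Apply Lemma~\ref{lem:dual} to the maximizer. If it finds a scenario, stop and \textbf{output} it. Otherwise \textbf{let} $u^t$ be the vector it finds.
\STATE \textbf{let} $h^t$ be $(w^t-u^t)/T$, with each coordinate rounded to a nearest multiple of $1/n$.
\STATE \textbf{let} $x^{t+1}$ be $x^t+h^t/n$, with each coordinate truncated to $[0,1]$.
\ENDFOR
\STATE \textbf{output} the average $\bar z$ of the vectors $z^t$.
\end{algorithmic}
\end{algorithm}

All coordinates of $x^t$ are multiples of $1/n^2$, so the running time is polynomial. Suppose no scenario is found. By~\eqref{eq:lp} and Lemma~\ref{lem:dual}, in every iteration
\begin{equation}\label{eq:step}
\kappa\ell\,c\cdot z^t+x^t\cdot(w^t-u^t)\le12\kappa\ell T.
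\end{equation}

Fix $S\in\Omega$ with indicator vector $\chi$. Since $w^t,u^t\in[0,T]^n$, we have $\|h^t\|_2^2\le n$. Truncation does not increase the distance to $\chi$, so
\[ \|\chi-x^{t+1}\|_2^2\le\|\chi-x^t\|_2^2-\tfrac2n\,(\chi-x^t)\cdot h^t+\tfrac1n. \]
Summing over the $n^2$ iterations and using $\|\chi-x^1\|_2^2\le n$ gives $\sum_t(\chi-x^t)\cdot h^t\le n^2$. The rounding of $h^t$ changes each term of this sum by at most $1$. Hence the average over $t$ of $(\chi-x^t)\cdot(w^t-u^t)$ is at most $2T$. Add this to the average of~\eqref{eq:step}. With bars denoting averages,
\[ \kappa\ell\,c\cdot\bar z+\bar w(S)\le12\kappa\ell T+2T+\bar u(S)\le19\kappa\ell T, \]
because $u^t(S)\le5\kappa\ell T$ for each $t$. This holds for every $S\in\Omega$, and both terms on the left are non-negative. So $c\cdot\bar z\le19T$ and $\nrm{\bar w}\le19\kappa\ell T$. Finally, $\phi(\cdot\mid y+\bar z)\le\bar w$ by convexity.
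\end{proof}

\begin{theorem}\label{thm:mm-lp}
Under Property~\ref{prop:round}, $\mmp$ has an $O(\gamma_1+(p+q)\gamma_2\log m)$-approximation algorithm.
\end{theorem}
\begin{proof}
Let $\beta=20(\gamma_1+\kappa\ell\gamma_2)$. Apply Theorem~\ref{thm:struct} with $y=0$ for each power of two $T\in[\frac1{2\beta},c(E)]$, and output the scenario found for the largest $T$ that has outcome (A). If $T$ has outcome (B), then rounding $z$ and using~\eqref{eq:upper} shows $\opt\le\beta T$. So the threshold with $\opt/(2\beta)\le T<\opt/\beta$ has outcome (A), and the output $S$ satisfies $f(S)\ge\phi(S\mid0)>\opt/(2\beta)$.
\end{proof}

\section{Robust Covering under $p$-Systems and $q$ Knapsacks}\label{sec:robust}

We can now prove the main theorem. Its two parts are treated in the two subsections below.

\begin{theorem}\label{thm:main}
Let $\Omega$ be given by a $p$-system and $q$ knapsack constraints. Then $\rcov$ has a deterministic polynomial-time algorithm with approximation ratio
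\begin{enumerate}
\item[(a)] $(8(p+q)+2)\,\online$ under Property~\ref{prop:online};
\item[(b)] $42\,\gamma_1+40\,(p+q)\,\gamma_2\lceil\log_2(2m)\rceil$ under Property~\ref{prop:round}.
\end{enumerate}
\end{theorem}

Both algorithms try every power of two $B\in[1,2c(E)]$ as a guess for the optimum. Call the guess \emph{correct} if $\opt\le B<2\,\opt$. The correct guess satisfies $B\ge c(\Phi^*)$ and $B/\lambda\ge T^*$.

\subsection{Using an Online Algorithm}

Given $B$, let $\Delta=4\online B/\lambda$. Starting from the initial state, repeat Algorithm~\ref{alg:round} until a round is short, keeping $\sigma$ and the patches from one round to the next. Each full round lengthens $\sigma$, so there are at most $n+1$ rounds. The result is the separable solution with $F=\A(\sigma)$ and the final patches. Its first stage is bounded by the charging argument of~\cite{GNR16}.

\begin{lemma}[First Stage]\label{lem:first}
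For the correct guess, $c(F)\le2\online\cdot\opt$.
\end{lemma}
\begin{proof}
Let $\tau$ be the number of full rounds. Lemma~\ref{lem:round}(a) gives $c(F)\ge\tau\Delta\ge4\online\tau T^*$. By Lemma~\ref{lem:round}(b), the requirements in $\sigma$ form a union of $2\tau+1$ scenarios, and $\Phi^*$ can be completed for each of them at cost at most $T^*$. Therefore
\[ c(F)\le\online\big(c(\Phi^*)+(2\tau+1)T^*\big)\le\online\cdot\opt+\tfrac12\,c(F).\qedhere \]
\end{proof}

By Lemma~\ref{lem:round}(c), the solution for any guess costs at most $c(F)+\lambda\kappa\Delta=c(F)+4\kappa\online B$. We output the solution for which this bound is least. For the correct guess it is at most $(2+8\kappa)\online\cdot\opt$, which proves Theorem~\ref{thm:main}(a).

\subsection{Using a Linear Relaxation}\label{sec:robust-lp}

Given $B$, let $T=B/\lambda$ and
\[ Q=\{y\in[0,1]^E:\ c\cdot y\le B,\ \ \phi(S\mid y)\le T\text{ for all }S\in\Omega\}. \]
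For the correct guess, $Q$ contains the indicator vector of $\Phi^*$. By~\eqref{eq:dual}, the constraint for $S$ is equivalent to the inequalities $b-a\cdot y\le T$ for the vertices $(a,b)$ of $D_S$. These have polynomial encoding length.

Run the ellipsoid method to find a point of $Q$, and answer a query $y$ as follows. If $y\notin[0,1]^E$ or $c\cdot y>B$, return the violated inequality. Otherwise apply Theorem~\ref{thm:struct} to $y$ and $T$. In outcome (A), optimize over $D_S$ and return the resulting violated inequality. In outcome (B), stop and declare \emph{success} with the pair $(y,z)$. Until success, the answers are those of a valid separation oracle for $Q$. So if $Q\ne\emptyset$, the method either succeeds or finds a point of $Q$. At such a point outcome (A) is impossible, so one more query succeeds.

Take the least guess that succeeds. It satisfies $B<2\,\opt$. Round $y+z$ by Property~\ref{prop:round}. The resulting separable solution costs at most
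\[ c(F)+\lambda\nrm r\le\gamma_1(B+20T)+\lambda\gamma_2\cdot20\kappa\ell T\le(21\gamma_1+20\kappa\ell\gamma_2)\,B. \]
This proves Theorem~\ref{thm:main}(b).

\medskip\noindent{\bf Remark:} The two terms can be traded against each other. For an integer $\theta\ge1$, take $\ell=\lceil\log_{1+\theta}(2m)\rceil$, multiply each $a_{ie}/c_e$ in $\Psi$ by $\theta$, and replace $\kappa\ell\,c$ by $\kappa\ell\,c/\theta$ in Lemma~\ref{lem:dual} and in~\eqref{eq:lp}. Since $1+\theta t\ge(1+\theta)^t$ on $[0,1]$, inequality~\eqref{eq:load} still holds. Outcome (B) then has $c\cdot z\le20\theta T$, and the ratio for both problems becomes $O(\theta\gamma_1+\kappa\ell\gamma_2)$. For $\theta\approx\sqrt{\log m}$ we have $\ell=O(\log m/\log\log m)$, the order of the hardness bound in~\cite{FJMM07}.

\section{Applications}\label{sec:apps}

We now verify Property~\ref{prop:round} for two problems. In both cases $\gamma_2$ is a constant.

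\subsection{Set Cover}

Here $E$ consists of $m$ sets, the requirements are $n$ items, and $K_i=\{y\ge0:\sum_{e\ni i}y_e\ge1\}$. We use the threshold rounding of Shmoys and Swamy~\cite{SS06}.

\begin{lemma}\label{lem:sc}
Set cover has Property~\ref{prop:round} with $\gamma_1=2(1+\ln n)$ and $\gamma_2=2$.
\end{lemma}
\begin{proof}
The items with $\sum_{e\ni i}y_e\ge\frac12$ are fractionally covered by $2y$. Let $F$ be a greedy cover of them, which costs at most $1+\ln n$ times any fractional cover~\cite{Chv79}, and give them empty patches. For any other item $i$, let $P_i$ consist of a cheapest set containing $i$. Then $\phi(i\mid y)\ge c(P_i)/2$.
\end{proof}

\subsection{Multicut}

Here $E$ is the edge set of a simple undirected graph $G$ on $N\ge2$ vertices, and requirement $i$ asks to separate $s_i$ from $t_i$. Let $K_i$ consist of the edge lengths $y\ge0$ under which $s_i$ and $t_i$ are at distance at least $1$. Minimum cut is the case in which all $t_i$ coincide. As in~\cite{GSS15}, we grow balls in a metric that depends on the pair, and charge them to a volume that does not.

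\begin{lemma}\label{lem:mc}
Multicut has Property~\ref{prop:round} with $\gamma_1=O(\log N\log\log N)$ and $\gamma_2=8$.
\end{lemma}
\begin{proof}
Let $Y=c\cdot y$ and $w_i=\phi(i\mid y)$. If $Y=0$ then pair $i$ has a fractional cut of cost $w_i$. By the max-flow min-cut theorem it has a cut of at most that cost, and we take $F=\emptyset$. So let $Y>0$ and $\nu=Y/N$. For a vertex set $U$ and a number $t\ge\nu$ define
\[ \vol(U)=\nu|U|+\sum_{e\text{ in }G[U]}c_ey_e,\qquad\psi(t)=t\ln(t/\nu),\qquad\Lambda=\ln\ln(2N)-\ln\ln2. \]
Nonempty sets have volume in $[\nu,2Y]$, and $\psi$ is non-negative and increasing on this range. Call $U$ \emph{unfinished} if it contains a pair $s_i,t_i$ whose minimum cut in $G[U]$ costs more than $8w_i$. For $X\subseteq U$, let $\delta(X)$ be the set of edges between $X$ and $U\setminus X$.

\begin{claim}\label{cl:split}
If $U$ is unfinished, we can find in polynomial time a set $\emptyset\ne X\subsetneq U$ with
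\[ c(\delta(X))\le17\Lambda\,\big[\psi(\vol(U))-\psi(\vol(X))-\psi(\vol(U\setminus X))\big]. \]
\end{claim}

Given the claim, start with one part containing all vertices, and split unfinished parts until none remain. Let $F$ be the set of edges between different parts. The bounds telescope to $c(F)\le17\Lambda\,\psi(2Y)=34\Lambda\ln(2N)\cdot Y$. A pair that $F$ does not separate lies in a final part $U$, and its minimum cut in $G[U]$ is a patch of cost at most $8w_i$. The other pairs get empty patches.

It remains to prove the claim. Let pair $i$ witness that $U$ is unfinished, and let $z$ attain $\phi(i\mid y)$. Let $d$ be the distance in $G[U]$ under the lengths $y+z$, so that $d(s_i,t_i)\ge1$. For a center $o\in\{s_i,t_i\}$ and a radius $\rho\in[0,\frac12)$, put $X_\rho=\{u\in U:d(o,u)\le\rho\}$ and
\[
W(\rho)=\vol(X_\rho)+\sum_{\substack{e=uv\in\delta(X_\rho)\\u\in X_\rho}}c_ey_e\,\frac{\rho-d(o,u)}{y_e+z_e},
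\qquad
Z(\rho)=\sum_{e\in\delta(X_\rho)}\frac{c_ez_e}{y_e+z_e}.
\]
Edges of $\delta(X_\rho)$ have positive length, and the fractions in $W$ lie in $[0,1)$. So $W$ is non-decreasing, and
\begin{equation}\label{eq:vols}
\nu\le\vol(X_\rho)\le W(\rho),\qquad\nu\le\vol(U\setminus X_\rho)\le\vol(U)-W(\rho).
\end{equation}
For all but finitely many $\rho$ we have $c(\delta(X_\rho))=W'(\rho)+Z(\rho)$.

The balls of radius $\rho$ around the two centers are disjoint. For an edge joining them, the two fractions sum to at most $1$, because $d(s_i,t_i)>2\rho$. So the two values of $W(\rho)$ sum to at most $\vol(U)$. By monotonicity, one center has $W(\rho)\le\vol(U)/2$ for all $\rho<\frac12$. Fix that center.

The function $\ln\ln(\vol(U)/W(\rho))$ is non-increasing and stays between $\ln\ln2$ and $\ln\ln(2N)$. Also, an edge $e$ lies in $\delta(X_\rho)$ for radii of total measure at most $y_e+z_e$. These two facts give
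\[ \int_0^{1/2}\frac{W'(\rho)}{W(\rho)\ln(\vol(U)/W(\rho))}\,d\rho\le\Lambda,\qquad\int_0^{1/2}Z(\rho)\,d\rho\le c\cdot z=w_i. \]
The first integrand exceeds $8\Lambda$ on a set of measure at most $\frac18$, and the second exceeds $4w_i$ on a set of measure at most $\frac14$. Choose $\rho$ outside these sets and the finitely many exceptions, and write $W=W(\rho)$. Since $X_\rho$ separates the pair in $G[U]$, we have $c(\delta(X_\rho))>8w_i\ge2Z(\rho)$. Therefore
\[ c(\delta(X_\rho))\le2W'(\rho)\le16\Lambda\,W\ln\frac{\vol(U)}W\le16\Lambda\,\big[\psi(\vol(U))-\psi(W)-\psi(\vol(U)-W)\big]. \]
By~\eqref{eq:vols}, $X_\rho$ satisfies the claim with $16$ in place of $17$. There are at most $2N$ distinct balls, so we can test them all. The slack in the constant lets us evaluate the logarithms to finite precision.
\end{proof}

\paragraph{Results for Specific Problems.}
The table lists the resulting ratios, up to constant factors. Each new ratio holds for both $\rcov$ and $\mmp$. The Steiner row uses Property~\ref{prop:online} with the $O(\log N)$-competitive algorithms of~\cite{IW91,BC97}. The other rows use Lemmas~\ref{lem:sc} and~\ref{lem:mc}.

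\begin{center}\small
\begin{tabular}{|l|c|c|}\hline
{\bf Problem}&{\bf As stated in~\cite{GNR16}} (for $q\ge1$)&{\bf This paper}\\\hline\hline
Set Cover&$pq\cdot\log^2m\cdot\log n$&$\log n+(p+q)\log m$\\\hline
Steiner Tree/Forest&$pq\cdot\log N$&$(p+q)\log N$\\\hline
Minimum Cut&$pq\cdot\log^3N\cdot\log\log N$&$(p+q+\log\log N)\log N$\\\hline
Multicut&$pq\cdot\log^4N\cdot\log\log N$&$(p+q+\log\log N)\log N$\\\hline
\end{tabular}
\end{center}

The earlier bounds for cuts rest on approximating the graph by a single tree. The recent trees of quality $O(\log^{3/2}N)$~\cite{OneTree} would save a factor of about $\sqrt{\log N}\log\log N$ in those two entries, which leaves them well above ours. For constant $p$ and $q$, our ratio for robust set cover is within $O(\log\log m)$ of the $\Omega(\log n+\log m/\log\log m)$ hardness known for cardinality constraints~\cite{FJMM07,GNR14}.

\section{Lower Bounds in $p$ and $q$}\label{sec:lower}

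A remark in~\cite{GNR16} uses $\lambda=1$ to show that the optimal \emph{value} of $\rcov$ is hard to approximate within roughly the square root of the number of constraints. For $\lambda=1$, however, the empty first stage is optimal. The bounds below are linear or nearly so, and concern finding a solution. The first is a hidden-set argument, of the kind familiar from submodular optimization~\cite{SF11}.

\begin{proposition}
Fix integers $p\ge1$ and $\alpha\ge d\ge1$. Consider randomized algorithms for unit-cost set cover under a $p$-system that may call an $\alpha$-competitive online algorithm freely, but otherwise make at most $n^d$ membership queries to $\Omega$ and to the family of sets. For large $n$, no such algorithm achieves a ratio below $p\alpha/(2d)$ with constant probability, for either $\mmp$ or $\rcov$.
\end{proposition}
\begin{proof}
Let $H\subseteq[n]$ be a uniformly random set of size $p\alpha$. The available sets are all $X$ with $|X|\le\alpha$ and $|X\cap H|\le d$, so $f(H)\ge p\alpha/d$. The online algorithm buys a singleton for each request, which is $\alpha$-competitive and reveals nothing. Let $\Omega$ consist of all sets of size at most $\alpha$ and all subsets of $H$. A maximal independent subset of any $X$ either equals $X$ or has size between $\alpha$ and $p\alpha$, so this is a $p$-system.

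Either kind of query $X$ is answered according to whether $|X|\le\alpha$, unless $|X|\le p\alpha$ and $|X\cap H|>d$. For fixed $X$ the exception has probability $O(n^{-d-1})$. So with probability $1-o(1)$ the algorithm behaves as in a run with these default answers, whose output is independent of $H$.

For $\mmp$, with probability $1-o(1)$ such an output is either infeasible, or has size at most $\alpha$ and misses $H$. In the latter case its value is at most $1$. For $\rcov$ take $\lambda=p\alpha$. Buying the singletons of $H$ shows $\opt\le2p\alpha$. A first stage that is independent of $H$ and has at most $(p\alpha)^2$ sets misses $H$ with probability $1-o(1)$, and then scenario $H$ costs $\lambda f(H)$. So with probability $1-o(1)$ the algorithm pays at least $(p\alpha)^2/d$.
\end{proof}

For knapsacks, let $\Pi_0$ be the problem in which each requirement needs its own unit-cost element, so that $\online=1$. Chekuri, Quanrud and Torres~\cite{CQT19} encode the independent sets of a $q$-vertex graph by $q$ knapsacks, which makes $\mathsf{MaxMin}(\Pi_0)$ hard to approximate within $q^{1-\epsilon}$. We extend their encoding so that many graphs share the same knapsacks.

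\begin{proposition}
Unless $\mathrm{NP}=\mathrm{RP}$, for no fixed $\epsilon>0$ does $\mathsf{Robust}(\Pi_0)$ under $q$ knapsacks have a polynomial-time $q^{1-\epsilon}$-approximation.
\end{proposition}
\begin{proof}
Let $\eta=\epsilon/3$. Zuckerman~\cite{Zuc07} maps formulas in polynomial time to graphs whose independence number is at least $q^{1-\eta}$ if the formula is satisfiable and at most $q^\eta$ otherwise, where $q$ is the number of vertices. We may use the same large $q$ for all formulas up to a given length: start from a smaller $\eta$, take lexicographic powers, and pad with vertices adjacent to all others.

Given such graphs $G_1,\dots,G_K$ on $[q]$ with $K\le2q^2$, create a \emph{block} of requirements $\{(k,v):v\in[q]\}$ for each $k$. Let $\xi_k=(2q^2)^{-k}$. In knapsack $j\in[q]$, requirement $(k,v)$ weighs $1-q\xi_k$ if $j=v$, weighs $2q\xi_k$ if $j$ is adjacent to $v$ in $G_k$, and weighs $\xi_k$ otherwise. If $k<k'$, then $(k,v)$ and $(k',v')$ together overfill knapsack $v'$. So do $(k,v)$ and $(k,v')$ if $v$ and $v'$ are adjacent in $G_k$. An independent set of one $G_k$ fits in all knapsacks. Hence the scenarios are exactly the independent sets of the individual graphs.

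Take $\lambda=q$, and suppose that exactly one graph comes from a satisfiable formula. Buying its block shows $\opt\le q+q^{1+\eta}$. A $q^{1-3\eta}$-approximate solution thus costs at most $2q^{2-2\eta}<q^{2-\eta}$. Its first stage must meet that block, since otherwise the second stage costs at least $\lambda q^{1-\eta}=q^{2-\eta}$. It also meets fewer than $q^2$ blocks in all. So from at most $2q^2$ formulas, exactly one of them satisfiable, we can select at most $q^2$ that include the satisfiable one.

Now take a formula with a unique satisfying assignment. Keep a list of at most $q^2$ assignments to a prefix of its variables, one of which is correct. Extend each by both values of the next variable, and prune the list by applying the above to the restricted formulas. This finds the assignment in polynomial time, which implies $\mathrm{NP}=\mathrm{RP}$~\cite{VV86}.
\end{proof}

These bounds leave open whether the product $q\cdot\online$ in Theorem~\ref{thm:main}(a) is necessary, and whether $p+q$ must multiply a logarithm for explicitly given set cover instances.

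\begin{thebibliography}{99}\small
\bibitem{AAABN09} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.}, 2009.
\bibitem{BV14} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. \emph{SODA}, 2014.
\bibitem{BC97} P.~Berman and C.~Coulston. On-line algorithms for Steiner tree problems. \emph{STOC}, 1997.
\bibitem{CHMS10} S.~Chawla, J.~Hartline, D.~Malec and B.~Sivan. Multi-parameter mechanism design and sequential posted pricing. \emph{STOC}, 2010.
\bibitem{CQT19} C.~Chekuri, K.~Quanrud and M.~Torres. $\ell_1$-sparsity approximation bounds for packing integer programs. \emph{IPCO}, 2019. arXiv:1902.08698.
\bibitem{Chv79} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.}, 1979.
\bibitem{DGRS05} K.~Dhamdhere, V.~Goyal, R.~Ravi and M.~Singh. How to pay, come what may: approximation algorithms for demand-robust covering problems. \emph{FOCS}, 2005.
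\bibitem{EFG21} O.~El Housni, A.~Foussoul and V.~Goyal. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868.
\bibitem{EG21} O.~El Housni and V.~Goyal. On the optimality of affine policies for budgeted uncertainty sets. \emph{Math. Oper. Res.}, 2021. arXiv:1807.00163.
\bibitem{ENRS00} G.~Even, J.~Naor, S.~Rao and B.~Schieber. Divide-and-conquer approximation algorithms via spreading metrics. \emph{J. ACM}, 2000.
\bibitem{FJMM07} U.~Feige, K.~Jain, M.~Mahdian and V.~Mirrokni. Robust combinatorial optimization with exponential scenarios. \emph{IPCO}, 2007.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GNR14} A.~Gupta, V.~Nagarajan and R.~Ravi. Thresholded covering algorithms for robust and max-min optimization. \emph{Math. Program.}, 2014. arXiv:0912.1045.
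\bibitem{GNR16} A.~Gupta, V.~Nagarajan and R.~Ravi. Robust and MaxMin optimization under matroid and knapsack uncertainty sets. \emph{ACM Trans. Algorithms}, 2016. arXiv:1012.4962.
\bibitem{GSS15} G.~Guruganesh, L.~Sanit\`a and C.~Swamy. Improved region-growing and combinatorial algorithms for $k$-route cut problems. \emph{SODA}, 2015. arXiv:1410.5105.
\bibitem{IW91} M.~Imase and B.~Waxman. Dynamic Steiner tree problem. \emph{SIAM J. Discrete Math.}, 1991.
\bibitem{KKMS08} R.~Khandekar, G.~Kortsarz, V.~Mirrokni and M.~Salavatipour. Two-stage robust network design with exponential scenarios. \emph{ESA}, 2008.
\bibitem{LS19} A.~Linhares and C.~Swamy. Approximation algorithms for distributionally robust stochastic optimization with black-box distributions. \emph{STOC}, 2019. arXiv:1904.07381.
\bibitem{OneTree} One tree for all cuts: tight bounds and polynomial-time constructions. Preprint, arXiv:2612.47002.
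\bibitem{Rag88} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. Syst. Sci.}, 1988.
\bibitem{Sey95} P.~Seymour. Packing directed circuits fractionally. \emph{Combinatorica}, 1995.
\bibitem{SS06} D.~Shmoys and C.~Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. \emph{J. ACM}, 2006.
\bibitem{SF11} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 2011.
\bibitem{VV86} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 1986.
\bibitem{Yan11} Q.~Yan. Mechanism design via correlation gap. \emph{SODA}, 2011.
\bibitem{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\bibitem{Zuc07} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 2007.
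\end{thebibliography}

\end{document}
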